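\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\sgn{{\rm sgn}}
\def\d{{\rm d}}
\def\1{\mathbf{1}}
\def\qed{\hfill$\Box$\medskip}

\begin{document}

\title{On a Parameter Free Test for Ergodic Diffusion Processes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider the Cram\'er-von Mises test of the hypothesis that a diffusion
process has the trend $-\beta\,\sgn(x-\alpha)|x-\alpha|^\gamma$ with unknown
$\alpha$ and $\beta$. Kutoyants showed that for $\gamma\ge1$ this test is
asymptotically parameter free. We give a short proof based on It\^o calculus,
the law of large numbers and the central limit theorem for stochastic
integrals. The maximum likelihood estimator is treated directly, by one
weighted integral inequality. The proof works for all $\gamma>1/2$ and any
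initial value.
\end{abstract}

\section{Introduction}

Let $X^T=(X_t,\,0\le t\le T)$ be a trajectory of the diffusion process
$$
\d X_t=S(X_t)\,\d t+\sigma\,\d W_t,
$$
where $\sigma>0$ is known and $X_0$ is independent of the Wiener process $W$.
The basic hypothesis ${\cal H}_0$ says that the trend is one of the functions
$$
S(\vartheta,x)=-\beta\,s(x-\alpha),\qquad s(x)=\sgn(x)\,|x|^\gamma .
$$
The exponent $\gamma$ is given, and $\vartheta=(\alpha,\beta)$ is an unknown
point of the bounded rectangle $\Theta=(a_1,a_2)\times(b_1,b_2)$, $b_1>0$.
Under ${\cal H}_0$ the process is positive recurrent. Its invariant law has the
distribution function
$$
F(\vartheta,x)=F_0\Bigl((\beta/\sigma^2)^{\frac1{\gamma+1}}(x-\alpha)\Bigr),
\qquad
F_0'(x)=f_0(x)=\frac1G\exp\Bigl\{-\frac{2|x|^{\gamma+1}}{\gamma+1}\Bigr\},
$$
where $G$ is the normalizing constant. We write $f(\vartheta,x)$ for its
density.

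The test compares the empirical distribution function
$$
\hat F_T(x)=\frac1T\int_0^T\1_{\{X_t<x\}}\,\d t
$$
with $F(\hat\vartheta_T,x)$. Here
$\hat\vartheta_T=(\hat\alpha_T,\hat\beta_T)$ is the maximum likelihood
estimator (MLE), that is, any measurable maximizer over the closure
$\bar\Theta$ of the continuous version of
$$
\ln L(\vartheta,X^T)=\frac1{\sigma^2}\int_0^TS(\vartheta,X_t)\,\d X_t
-\frac1{2\sigma^2}\int_0^TS(\vartheta,X_t)^2\,\d t .
$$
For $\varepsilon\in(0,1)$, let ${\cal K}_\varepsilon$ be the class of tests
whose rejection probability tends to $\varepsilon$ as $T\to\infty$ for each
$\vartheta\in\Theta$. Kutoyants \cite[Theorem 1]{K13} proved that for
$\gamma\ge1$ a suitably normalized Cram\'er-von Mises statistic gives a test in
${\cal K}_\varepsilon$ whose threshold does not depend on $\vartheta$. Such a
test is called {\it asymptotically parameter free}.

Our goal is a simpler proof of this theorem. We write both estimators, up to
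negligible terms, as values of one linear map
$h\mapsto T^{-1/2}\int_0^Th(X_t)\,\d W_t$, and we estimate only the second
moment of this map. For the MLE the main step is inequality \eqref{key} below.
It bounds the nonlinear part of the log-likelihood on the whole of
$\bar\Theta$ by a single random variable with small mean, and so gives
consistency, the rate and the asymptotic expansion together.

For independent observations, parameter free limits in shift and scale families
go back to Darling \cite{Dar} and to Kac, Kiefer and Wolfowitz \cite{KKW}. For
diffusions, the Ornstein-Uhlenbeck case $\gamma=1$, where the likelihood
equations are explicit, was treated in \cite{K12}. Negri and Zhou \cite{NZ}
studied a general trend with a shift parameter, and Kleptsyna and Kutoyants
\cite{KK} obtained distribution free tests for general parametric trends. In
\cite{K13,NZ,KK} the behavior of the MLE is taken from
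\cite[Theorem 2.8]{Kut04}, which rests on the Ibragimov-Khasminskii theory of
likelihood ratio fields \cite{IH81}. The proof in \cite{K13} also quotes a
moment bound for the remainder in the expansion of $\hat F_T$. It then applies
a convergence criterion for integral functionals, which calls for increment and
tail estimates. We need none of these results.

Several of our ingredients are known. The change of scale is that of
\cite{K13}. The identity \eqref{edf} is in \cite{Kut04}, and the boundedness of
the tail ratio behind it is also used in \cite{NZ}. Locating a maximizer from a
quadratic approximation is standard; see Pollard \cite{Pol} and Sherman
\cite{Sh}. The orthogonal expansion of the statistic goes back to Anderson and
Darling \cite{AD}. Tsukuda and Nishiyama \cite{TN} used such Hilbert space
arguments for martingale statistics of diffusions under simple hypotheses.

\section{Preliminaries}

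Throughout, $\gamma>1/2$. In this section we consider the {\it standard case}:
$\sigma=1$, the true parameter is $\vartheta_0=(0,1)\in\Theta$, and the initial
value is not random. Thus
\begin{equation}
\label{std}
\d X_t=-s(X_t)\,\d t+\d W_t,\qquad X_0=x_0 .
\end{equation}
Denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and the scalar
product of $L_2(F_0)$, and put
$$
M_T(h)=\frac1{\sqrt T}\int_0^Th(X_t)\,\d W_t,\qquad
\|h\|_T^2=\frac1T\int_0^Th(X_t)^2\,\d t .
$$
We use two classical limit theorems \cite[Chapter 1]{Kut04}. The {\it law of
large numbers} states that $T^{-1}\int_0^Th(X_t)\,\d t\to\int h\,\d F_0$ a.s.\
for $h\in L_1(F_0)$. The {\it central limit theorem} states that for
$h_1,\dots,h_n\in L_2(F_0)$ the vector $(M_T(h_j))_{j\le n}$ converges in law
to a centered Gaussian vector with covariances $\langle h_i,h_j\rangle$. The
symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability as
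$T\to\infty$.

For all large $T$ and all $h\in L_2(F_0)$ we have
\begin{equation}
\label{iso}
\Ex M_T(h)^2=\Ex\|h\|_T^2\le4\|h\|^2 .
\end{equation}
Indeed, let $\tilde X$ be the stationary solution and let $\tau<\infty$ be its
hitting time of $x_0$. By the strong Markov property,
$$
2T\|h\|^2=\Ex\int_0^{2T}h(\tilde X_t)^2\,\d t
\ge\Pb(\tau\le T)\;T\,\Ex\|h\|_T^2 ,
$$
and $\Pb(\tau\le T)\ge1/2$ for large $T$. So $M_T$ is a bounded linear map from
$L_2(F_0)$ to $L_2(\Pb)$. In particular, it commutes with integration over a
parameter: $M_T(\int_p^qh_v\,\d v)=\int_p^qM_T(h_v)\,\d v$ a.s.\ whenever
$v\mapsto h_v$ is continuous in $L_2(F_0)$ (the stochastic Fubini theorem).

We begin with the empirical distribution function. Let
$$
K_y(z)=2\,\frac{F_0(y)F_0(z)-F_0(y\wedge z)}{f_0(z)} .
$$

\begin{lemma}
\label{L1}
We have $|K_y(z)|\le G$ for all $y,z$. Uniformly in $y$,
$$
\sqrt T\bigl(\hat F_T(y)-F_0(y)\bigr)=M_T(K_y)+o_P(1).
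$$
\end{lemma}
{\bf Proof.} The numerator in $K_y(z)$ has modulus
$F_0(y\wedge z)(1-F_0(y\vee z))\le1-F_0(|z|)$. Integrating the inequality
$f_0(|z|+v)\le Gf_0(z)f_0(v)$ over $v>0$ gives $1-F_0(|z|)\le Gf_0(z)/2$. Hence
$|K_y|\le G$.

Since $f_0'=-2sf_0$, the function $K_y$ is continuous and piecewise $C^1$, with
\begin{equation}
\label{poisson}
\tfrac12K_y'(z)-s(z)K_y(z)=F_0(y)-\1_{\{z<y\}},\qquad z\ne y .
\end{equation}
It\^o's formula applies to a primitive of such a function
\cite[Chapter VI, \S1]{RY}, and gives
\begin{equation}
\label{edf}
\sqrt T\bigl(\hat F_T(y)-F_0(y)\bigr)
=M_T(K_y)-\frac1{\sqrt T}\int_{x_0}^{X_T}K_y(z)\,\d z .
\end{equation}
We take the version of $M_T(K_y)$ for which this holds for all $y$. The last
term is at most $G|X_T-x_0|/\sqrt T$ in modulus. Finally,
$$
\frac{X_T^2-x_0^2}T=\frac1T\int_0^T\bigl(1-2X_ts(X_t)\bigr)\,\d t
+\frac2T\int_0^TX_t\,\d W_t=o_P(1)
$$
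by the law of large numbers and \eqref{iso}, because
$(1-2xs(x))f_0(x)=(xf_0(x))'$ has integral zero. \qed

We turn to the MLE. The function $s'(x)=\gamma|x|^{\gamma-1}$ is even and $s$
is odd, so
$$
\langle s',s\rangle=0,\qquad\|s'\|^2=\gamma^2a,\qquad\|s\|^2=b,
$$
where $a=\int|x|^{2\gamma-2}\,\d F_0(x)$ and $b=\int|x|^{2\gamma}\,\d F_0(x)$.
Put $D_v(x)=s'(x-v)-s'(x)$. Then
\begin{equation}
\label{cont}
v\mapsto D_v\quad\mbox{is continuous in $L_2(F_0)$, and }D_0=0 .
\end{equation}
For $\gamma\ge1$ this follows by dominated convergence. For $1/2<\gamma<1$ it
holds because $f_0$ is bounded and $s'$ is the sum of the bounded continuous
function $s'\wedge1$ and a function from $L_2(\d x)$.

\begin{lemma}
\label{L2}
The MLE satisfies
$$
\sqrt T\,\hat\alpha_T=\frac{M_T(s')}{\gamma^2a}+o_P(1),\qquad
\sqrt T\,(1-\hat\beta_T)=\frac{M_T(s)}{b}+o_P(1).
$$
\end{lemma}
{\bf Proof.} Let $A=\max(|a_1|,|a_2|)$, and use the coordinates
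$u=(u_1,u_2)=\sqrt T\,(\alpha\beta,\,1-\beta)$. By \eqref{std},
$$
\ell_T(\vartheta):=\ln\frac{L(\vartheta,X^T)}{L(\vartheta_0,X^T)}
=M_T(g_\vartheta)-\tfrac12\|g_\vartheta\|_T^2,
$$
where
$$
g_\vartheta(x)=\sqrt T\,\bigl[s(x)-\beta s(x-\alpha)\bigr]
=u_1\,\frac{s(x)-s(x-\alpha)}\alpha+u_2\,s(x).
$$
For $\alpha=0$ the difference quotient is understood as $s'(x)$.

{\it Lower bound.} On the compact set $|\alpha|\le A$, $1\le|x|\le2$ the
difference quotient is continuous and positive. Hence it is at least some
$c\in(0,1]$ there. As $s$ is odd, on one of the intervals $[1,2]$ and $[-2,-1]$
the two terms of $g_\vartheta$ do not have opposite signs, and on that interval
$g_\vartheta^2\ge c^2|u|^2$. Apply the law of large numbers to the indicators
of the two intervals. We obtain a constant $\kappa>0$ such that, with
probability tending to one,
\begin{equation}
\label{low}
\tfrac12\|g_\vartheta\|_T^2\ge\kappa|u|^2\qquad\mbox{for all }
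\vartheta\in\bar\Theta .
\end{equation}

{\it Linearization.} We have
$$
g_\vartheta=u_1s'+u_2s+r_\vartheta,\qquad
r_\vartheta=\beta\int_0^{\alpha\sqrt T}D_{v/\sqrt T}\;\d v .
$$
Consequently
$M_T(r_\vartheta)=\beta\int_0^{\alpha\sqrt T}M_T(D_{v/\sqrt T})\,\d v$. The
right-hand side is continuous in $\vartheta$, so it gives the continuous
version for all $\vartheta$ at once. Put $N_T(h)=|M_T(h)|+\|h\|_T$ and
$$
\rho_T=\int_{|v|\le A\sqrt T}\frac{N_T(D_{v/\sqrt T})}{1+v^2}\;\d v .
$$
In the integral defining $r_\vartheta$ we have $1+v^2\le1+\alpha^2T$. Therefore
Minkowski's inequality gives
\begin{equation}
\label{key}
N_T(r_\vartheta)\le\beta\,(1+\alpha^2T)\,\rho_T\le C\,(1+|u|^2)\,\rho_T
\qquad\mbox{for all }\vartheta\in\bar\Theta ,
\end{equation}
with $C$ depending only on $b_1$ and $b_2$. By \eqref{iso}, \eqref{cont} and
dominated convergence,
$$
\Ex\rho_T\le4\int_{|v|\le A\sqrt T}\frac{\|D_{v/\sqrt T}\|}{1+v^2}\;\d v
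\longrightarrow0 .
$$

{\it The maximizer.} Let $Z_T=(M_T(s'),M_T(s))=O_P(1)$, and let $\hat u$
correspond to $\hat\vartheta_T$. Since
$\ell_T(\hat\vartheta_T)\ge\ell_T(\vartheta_0)=0$, the bounds \eqref{low} and
\eqref{key} show that, with probability tending to one,
$$
\kappa|\hat u|^2\le|Z_T|\,|\hat u|+C\,(1+|\hat u|^2)\,\rho_T .
$$
As $\rho_T=o_P(1)$, it follows that $\hat u=O_P(1)$.

Let $I={\rm diag}(\gamma^2a,b)$ and $u^*=I^{-1}Z_T$. By \eqref{key} and the law
of large numbers, uniformly on bounded sets of $u$,
\begin{align*}
\ell_T(\vartheta)&=(Z_T,u)-\tfrac12(Iu,u)+o_P(1)\\
&=\tfrac12(Iu^*,u^*)-\tfrac12\bigl(I(u-u^*),u-u^*\bigr)+o_P(1).
\end{align*}
Since $u^*=O_P(1)$ and $\Theta$ is open, $u^*$ corresponds to a point of
$\Theta$ with probability tending to one. The value of $\ell_T$ at that point
does not exceed $\ell_T(\hat\vartheta_T)$. Hence $\hat u-u^*=o_P(1)$. In
particular $\hat\beta_T=1+o_P(1)$, and the lemma follows. \qed

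\section{Asymptotically Parameter Free Test}

\subsection{The Limit Distribution of the Statistic}

We return to arbitrary $\sigma$, $\vartheta$ and $X_0$. The test proposed in
\cite{K13} is $\hat\psi_T=\1_{\{\Delta_T>c_\varepsilon\}}$, where
$$
\Delta_T=\hat\beta_T^{\frac2{\gamma+1}}\sigma^{\frac{2(\gamma-1)}{\gamma+1}}\,
T\int_{-\infty}^\infty\bigl[\hat F_T(x)-F(\hat\vartheta_T,x)\bigr]^2\,
\d F(\hat\vartheta_T,x).
$$
Let $B$ be a two-sided Wiener process, and put
$M(h)=\int h(z)\sqrt{f_0(z)}\,\d B(z)$. Define\footnote{This is the variable
$\Delta$ of \cite{K13}. In the formula for $\Phi$ printed there, the
denominator $\sqrt{f_0(y)}$ should read $\sqrt{f_0(z)}$, as in Section 2 of
that paper.}
\begin{gather*}
\Phi(y)=M(K_y),\qquad\Pi=M(s')/\gamma,\qquad\Psi=M(s),\\
\Delta=\int_{-\infty}^\infty\Bigl[\Phi(y)+\frac{\Pi}{\gamma a}\,f_0(y)
+\frac{y\,\Psi}{(\gamma+1)b}\,f_0(y)\Bigr]^2f_0(y)\,\d y .
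\end{gather*}
The law of $\Delta$ depends on $\gamma$ only. The threshold $c_\varepsilon$ is
any solution of $\Pb(\Delta>c_\varepsilon)=\varepsilon$. For $\gamma\ge1$ the
following statement is the theorem of Kutoyants.

\begin{theorem}
\label{T1}
Let $\gamma>1/2$. Under ${\cal H}_0$, for every $\vartheta\in\Theta$ and every
law of $X_0$, we have $\Delta_T\Longrightarrow\Delta$. The distribution
function of $\Delta$ is continuous. Hence $c_\varepsilon$ exists and
$\hat\psi_T\in{\cal K}_\varepsilon$.
\end{theorem}
{\bf Proof.} {\it Reduction to the standard case.} By conditioning on $X_0$ and
dominated convergence, we may assume that $X_0$ is not random. Let
$(\alpha_*,\beta_*)$ be the true parameter and
$k=(\beta_*/\sigma^2)^{1/(\gamma+1)}$. The process
$$
Y_t=k\,\bigl(X_{t/(k\sigma)^2}-\alpha_*\bigr),\qquad
0\le t\le T'=(k\sigma)^2T,
$$
solves an equation of the form \eqref{std}. Replace $(X,T,\sigma)$ by
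$(Y,T',1)$, the point $x$ by $k(x-\alpha_*)$, and $(\alpha,\beta)$ by
$(k(\alpha-\alpha_*),\beta/\beta_*)$. This substitution leaves $L$, $\hat F_T$
and $F$ unchanged, and maps $\Theta$ to a rectangle containing $(0,1)$. It also
leaves $\Delta_T$ unchanged, because
$$
\hat\beta_T^{\frac2{\gamma+1}}\sigma^{\frac{2(\gamma-1)}{\gamma+1}}\,T
=(\hat\beta_T/\beta_*)^{\frac2{\gamma+1}}\,T' .
$$
So it is enough to treat the standard case.

{\it Removing the estimator.} The gradient $\partial_\vartheta F(\vartheta,y)$
and the function $(1+y^2)f(\vartheta,y)$ are continuous, and they vanish as
$|y|\to\infty$ uniformly in $\vartheta\in\bar\Theta$. Hence both are uniformly
continuous on $\bar\Theta\times\mathbb R$. At $\vartheta_0$ the gradient equals
$\bigl(-f_0(y),\,yf_0(y)/(\gamma+1)\bigr)$. Lemmas \ref{L1} and \ref{L2} and
the mean value theorem give, uniformly in $y$,
\begin{equation}
\label{lin}
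\sqrt T\bigl(\hat F_T(y)-F(\hat\vartheta_T,y)\bigr)=M_T(H_y)+o_P(1),
\end{equation}
where
$$
H_y(z)=K_y(z)+\frac{f_0(y)}{\gamma^2a}\,s'(z)
+\frac{yf_0(y)}{(\gamma+1)b}\,s(z).
$$
Note that $\sup_y\|H_y\|<\infty$ and $\Delta=\int M(H_y)^2\,\d F_0(y)$.

Put $Q_T=\int M_T(H_y)^2\,\d F_0(y)$. Replacing $\d F_0(y)$ by
$\d F(\hat\vartheta_T,y)$ changes $Q_T$ by at most
$$
\sup_y\,(1+y^2)\bigl|f(\hat\vartheta_T,y)-f_0(y)\bigr|\;
\int_{-\infty}^\infty\frac{M_T(H_y)^2}{1+y^2}\,\d y .
$$
The first factor is $o_P(1)$. By \eqref{iso}, the second factor and $Q_T$ have
bounded means. Together with \eqref{lin} and $\hat\beta_T=1+o_P(1)$, this gives
$\Delta_T=Q_T+o_P(1)$.

{\it Passing to the limit.} The kernel $H$ belongs to $L_2(F_0\otimes F_0)$, so
it has a singular value expansion
$$
H_y(z)=\sum_j\sqrt{\lambda_j}\,\varphi_j(y)\,e_j(z),\qquad
\sum_j\lambda_j<\infty,
$$
with orthonormal systems $(\varphi_j)$ and $(e_j)$ in $L_2(F_0)$. The maps
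$M_T$ and $M$ are bounded, so they can be applied term by term, with
convergence in $L_2(\Pb\otimes F_0)$. Parseval's identity yields
\begin{equation}
\label{ser}
Q_T=\sum_j\lambda_j\,M_T(e_j)^2,\qquad\Delta=\sum_j\lambda_j\,M(e_j)^2 ,
\end{equation}
where the $M(e_j)$ are independent ${\cal N}(0,1)$ variables. By the central
limit theorem, each partial sum of the first series converges in law to the
corresponding partial sum of the second. In both series the sum over $j>n$ has
mean at most $4\sum_{j>n}\lambda_j$, uniformly in large $T$. Thus
$Q_T\Longrightarrow\Delta$, and so $\Delta_T\Longrightarrow\Delta$.

Finally, $H_y\ne0$ for $y\ne0$: by \eqref{poisson} the derivative of $K_y$
jumps at $z=y$, where $s$ and $s'$ are smooth. So some $\lambda_j$ is positive,
and by \eqref{ser} the law of $\Delta$ has no atoms. Therefore $c_\varepsilon$
exists and
$\Pb_\vartheta(\Delta_T>c_\varepsilon)\to\Pb(\Delta>c_\varepsilon)=\varepsilon$.
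\qed

The consistency of the test, also noted in \cite{K13}, requires no property of
the MLE. Suppose that $X$ is positive recurrent and that its invariant
distribution function $F_S$ differs from every $F(\vartheta,\cdot)$,
$\vartheta\in\bar\Theta$. The function
$\vartheta\mapsto\int[F_S(x)-F(\vartheta,x)]^2\,\d F(\vartheta,x)$ is
continuous and positive on $\bar\Theta$, so its minimum is positive. Since
$F_S$ is continuous, the law of large numbers gives
$\sup_x|\hat F_T(x)-F_S(x)|\to0$ a.s. As $\hat\beta_T\ge b_1$, we get
$\liminf\Delta_T/T>0$ a.s., and the power tends to one.

\subsection{Discussion}

We have used the likelihood conditional on $X_0$. For stationary observations
one may include the factor $f(\vartheta,X_0)$ in $L$. In the standard case this
adds to $\ell_T$ a term bounded by $C(x_0)|u|/\sqrt T$. Such a term is absorbed
by the right-hand side of \eqref{key} if $\rho_T$ is increased by
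$O(T^{-1/2})$. Hence Theorem \ref{T1} holds for that estimator too.

The extension to $1/2<\gamma<1$ was indicated without details in
\cite[Section 3.3]{K13}. Here it costs only the verification of \eqref{cont}.
For $\gamma\le1/2$ we have $s'\notin L_2(F_0)$, and the argument does not apply.
We have not considered that range, nor the tests in \cite{K13} based on the
empirical density. Lemma \ref{L2} also does not give the convergence of moments
of the MLE, which the theory of \cite{IH81} provides but the test does not
need.

\begin{thebibliography}{99}

\bibitem{AD} Anderson, T.W. and Darling, D.A. (1952) Asymptotic theory of
certain ``goodness of fit'' criteria based on stochastic processes. {\it Ann.
Math. Statist.}, 23, 193--212.

\bibitem{Dar} Darling, D.A. (1955) The Cram\'er-Smirnov test in the parametric
case. {\it Ann. Math. Statist.}, 26, 1--20.

\bibitem{IH81} Ibragimov, I.A. and Khasminskii, R.Z. (1981) {\it Statistical
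Estimation: Asymptotic Theory.} Springer, New York.

\bibitem{KKW} Kac, M., Kiefer, J. and Wolfowitz, J. (1955) On tests of
normality and other tests of goodness of fit based on distance methods. {\it
Ann. Math. Statist.}, 26, 189--211.

\bibitem{KK} Kleptsyna, M. and Kutoyants, Yu.A. (2013) On asymptotically
distribution free tests with parametric hypothesis for ergodic diffusion
processes. arXiv:1305.3382.

\bibitem{Kut04} Kutoyants, Yu.A. (2004) {\it Statistical Inference for Ergodic
Diffusion Processes.} Springer, London.

\bibitem{K12} Kutoyants, Yu.A. (2012) Goodness-of-fit tests for
Ornstein-Uhlenbeck process. arXiv:1203.3694.

\bibitem{K13} Kutoyants, Yu.A. (2013) On asymptotic distribution of parameter
free tests for ergodic diffusion processes. arXiv:1302.1026.

\bibitem{NZ} Negri, I. and Zhou, L. (2012) On goodness-of-fit testing for
ergodic diffusion process with shift parameter. arXiv:1203.6547.

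\bibitem{Pol} Pollard, D. (1985) New ways to prove central limit theorems. {\it
Econometric Theory}, 1, 295--313.

\bibitem{RY} Revuz, D. and Yor, M. (1999) {\it Continuous Martingales and
Brownian Motion}, 3rd ed. Springer, Berlin.

\bibitem{Sh} Sherman, R.P. (1993) The limiting distribution of the maximum rank
correlation estimator. {\it Econometrica}, 61, 123--137.

\bibitem{TN} Tsukuda, K. and Nishiyama, Y. (2020) Weak convergence of marked
empirical processes in a Hilbert space and its applications. {\it Electron. J.
Statist.}, 14, 3914--3938.

\end{thebibliography}

\end{document}
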